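\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{On the exponential convergence and sharp stepsize of the discrete-time
primal-dual algorithm for distributed GNE seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

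\begin{document}
\maketitle

\begin{abstract}
We study the explicit distributed primal-dual algorithm for generalized Nash
equilibrium (GNE) seeking in strongly monotone games with nonlinear convex
coupling constraints. Li, Pavel, Antsaklis and Lin proved that its actions
converge semi-globally. They gave no rate, and their stepsize is at most of order
$R^{-2}$ for initial errors of size $R$. Under the same assumptions, we prove
that the whole state converges exponentially. With stepsize $\gamma$, the error
decays like $e^{-c\gamma t}$ after $O(R/\gamma)$ iterations, where $c$ is
independent of $R$ and $\gamma$. No rank condition, uniqueness of multipliers or
strict complementarity is needed. For constraints of bounded curvature, stepsizes
of order $R^{-1}$ are admissible, so that $O(R(R+\log(1/\varepsilon)))$ iterations
give accuracy $\varepsilon$. Matching lower bounds show that the stepsize, the
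transient and the exponent all have the optimal order for this algorithm. We also
obtain global rates for affine constraints, for diminishing stepsizes and in
continuous time, and we carry the convergence results over to a partial-decision
information setting.
\end{abstract}

\section{Introduction}

Networks of selfish agents that share limited resources, such as power grids
\cite{saad} and congested communication links \cite{yin}, are naturally described
by noncooperative games with coupling constraints. The choices of the other
players then affect both what a player pays and what it is allowed to do. The
standard solution concept is the GNE \cite{fk,fp}. Distributed methods for
computing it include operator splitting schemes \cite{yipavel,pavel} and
primal-dual gradient dynamics \cite{bg}.

The primal-dual gradient method goes back to \cite{ahu}. In optimization, its
exponential convergence is usually derived from a rank condition on the
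constraints. Exponential stability of an augmented continuous-time version was
proved in \cite{quli} for affine inequality constraints. For nonlinear constraints
with linearly independent active gradients, semi-global exponential stability of
the augmented method was obtained in \cite{tang} in continuous time and in
\cite{augpdg} in discrete time. The plain discrete-time iteration was treated under
such a regularity condition in \cite{bin}, and a distributed version in
\cite{ren}. Local error bounds for the Karush--Kuhn--Tucker (KKT) system do not
require linear independence \cite{hg}. Error bounds are a standard route to linear
rates for proximal methods, which solve a subproblem at each step; see \cite{gong}
for a decentralized method of this kind.

Less is known for games. Linear rates were established in \cite{bbg} for full-rank
affine equality constraints. In \cite{mengli}, they were established for affine
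inequality constraints, provided that the constraint matrix of every agent has
full row rank. For nonlinear shared constraints and bounded local action sets, the
distributed primal method of \cite{tlb} has rate $O(1/t)$. The work closest to
ours is that of Li, Pavel, Antsaklis and Lin \cite{lpal}, who analyzed the
explicit discretization of the dynamics in \cite{bg}. Their main result
\cite[Theorem 4.1]{lpal} states that, for each compact set of initial states, all
sufficiently small fixed stepsizes drive the actions to the variational GNE. It
provides neither a rate nor a limit for the dual and auxiliary variables, and it
leaves open how small the stepsize has to be.

This paper addresses these three points, without modifying the algorithm or adding
assumptions. The contributions are the following.
\begin{enumerate}[label=\arabic*),leftmargin=1.6em,itemsep=0.3em]
\item We prove semi-global exponential convergence of the whole state to a single
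equilibrium (Theorem~\ref{thm:main}). The exponent is proportional to the stepsize
and independent of the initial state. In contrast with \cite{tang,bin,mengli},
Slater's condition is the only constraint qualification.

\item For constraints of bounded curvature, we enlarge the admissible stepsize from
the order $R^{-2}$ or less in \cite{lpal} to the order $R^{-1}$, where $R$ bounds
the initial distance to the equilibrium set.

\item We prove matching lower bounds for the exponent, the transient and the
stepsize (Theorem~\ref{thm:lower}). For a class of games, they determine the exact
order of the iteration count of the algorithm (Corollary~\ref{cor:complexity}).

\item We add rates to the global results of \cite{lpal} and to the continuous-time
dynamics (Theorem~\ref{thm:global}), and we treat partial-decision information
(Theorem~\ref{thm:partial}).
\end{enumerate}

Section~\ref{sec:basics} collects notation and tools, and Section~\ref{sec:setup}
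describes the game, the algorithm and its equilibria. The main theorem is proved in
Section~\ref{sec:semi}, and its sharpness in Section~\ref{sec:sharp}.
Sections~\ref{sec:global} and~\ref{sec:partial} deal with global convergence and
partial-decision information. Section~\ref{sec:conclusion} concludes.

\section{Notation and basics}\label{sec:basics}

This section fixes the conventions and records the elementary facts used later.

\emph{Notation:} The symbol $\|\cdot\|$ stands for the Euclidean norm and the
induced matrix norm, $1_N$ for the vector of $N$ ones, and $\otimes$ for the
Kronecker product. Inequalities and minima of vectors are entrywise. We put
$\mathcal I=\{1,\dots,N\}$ with $N\ge2$, and $\tilde m=Nm$. A vector
$v\in\R^{\tilde m}$ has blocks $v^i\in\R^m$, $i\in\mathcal I$, with entries
$v^i_j$, $1\le j\le m$.

A \emph{constant} is a positive number determined by the game and the graph. In
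particular, it does not depend on the state, the stepsizes or the radius $R$. The
letter $C$ denotes a constant that may change between occurrences, and
$\alpha\lesssim\beta$ means $\alpha\le C\beta$.

\emph{Projection:} For a nonempty closed convex set $\Omega$, we write $P_\Omega$
for the projection onto $\Omega$, which is nonexpansive, and $\mathcal N_\Omega$ for
the normal cone. The projection onto the nonnegative orthant is
$[v]_+=\max\{v,0\}$. It satisfies
\begin{equation}\label{eq:proj}
v\le[\lambda+v]_+-\lambda\le[v]_+\qquad\text{for all }\lambda\ge0 .
\end{equation}
For nonnegative scalars $\alpha,\beta_1,\dots,\beta_N$, we also have
\begin{equation}\label{eq:subadd}
\textstyle\sum_k\min\{\alpha,\beta_k\}\ge\min\{\alpha,\sum_k\beta_k\}.
\end{equation}

\emph{Hoffman's bound} \cite{hoffman}\emph{:} If
$\Omega=\{v: A_1v\le b_1,\ A_2v=b_2\}$ is nonempty, then there is $C_\Omega>0$ such
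that $\dist(v,\Omega)\le C_\Omega(\|[A_1v-b_1]_+\|+\|A_2v-b_2\|)$ for all $v$.

\emph{Graph theory:} Let $L_G$ be the Laplacian of a connected weighted undirected
graph on $\mathcal I$, and let $L=L_G\otimes I_m$. Then $L$ is symmetric and
positive semidefinite. Its kernel consists of the vectors with equal blocks. Its
range consists of the vectors whose blocks sum to zero, and $\|v\|\lesssim\|Lv\|$
on the range. Let $\delta(v)\in\R^{N^2m}$ be the vector of all differences
$\delta(v)^{ik}_j=v^i_j-v^k_j$. The quadratic forms $\|\delta(v)\|^2$, $\|Lv\|^2$
and $\ip{v}{Lv}$ have the same kernel, so each is at most a constant times any
other.

\section{Formulation and algorithm}\label{sec:setup}

We recall the game and the algorithm studied in \cite{lpal}, identify the
equilibrium set, and state the questions to be answered.

\subsection{Game setup}

Player $i\in\mathcal I$ selects $x^i\in\R^{n_i}$. The joint action is
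$x=(x^i,x^{-i})\in\R^n$, where $x^{-i}$ collects the actions of the other players.
With private functions $g_i:\R^{n_i}\to\R^m$, player $i$ faces the problem
\begin{equation}\label{eq:game}
\min_{x^i\in\R^{n_i}}J_i(x^i,x^{-i})\quad\text{s.t.}\quad
g(x):=\sum_{k\in\mathcal I}g_k(x^k)\le0 .
\end{equation}
The pseudo-gradient of the game is
$F(x)={\rm col}\{\nabla_{x^i}J_i(x^i,x^{-i})\}_{i\in\mathcal I}$.

\begin{assumption}\label{ass:convex}\leavevmode
\begin{enumerate}[label=\textnormal{(A\arabic*)},itemsep=0pt]
\item Each $J_i(\cdot,x^{-i})$ is convex and continuously differentiable.
\item The entries of each $g_i$ are convex and differentiable, and the Jacobian
$\nabla g_i$ is locally Lipschitz.
\item (Slater's condition) There is $\check x\in\R^n$ with $g(\check x)<0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:monotone}
There are $\mu,\theta>0$ such that $\ip{F(x)-F(x')}{x-x'}\ge\mu\|x-x'\|^2$ and
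$\|F(x)-F(x')\|\le\theta\|x-x'\|$ for all $x,x'\in\R^n$.
\end{assumption}

Condition (A2) is slightly weaker than the twice continuous differentiability
required in \cite{lpal}. A variational GNE (v-GNE) is a solution of the
variational inequality defined by $F$ on $\{x:g(x)\le0\}$. Under
Assumptions~\ref{ass:convex} and~\ref{ass:monotone}, there is exactly one v-GNE
$x^*$ \cite{fp,fk}. It is the only point for which some $\lambda_c\in\R^m_+$
satisfies
\begin{equation}\label{eq:kkt}
F(x^*)+\nabla g(x^*)^\top\lambda_c=0,\qquad g(x^*)\le0,\qquad
\ip{\lambda_c}{g(x^*)}=0 .
\end{equation}
The multiplier $\lambda_c$ need not be unique.

\subsection{Distributed primal-dual algorithm}

Until Section~\ref{sec:partial}, every agent observes the joint action. Agent $i$
stores a multiplier $\lambda^i\in\R^m_+$ and an auxiliary variable $z^i\in\R^m$,
and sends both to its neighbors in a graph $\mathcal G_c$ with Laplacian $L_G$.

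\begin{assumption}\label{ass:graph}
$\mathcal G_c$ is undirected and connected.
\end{assumption}

Let $G(x)={\rm col}\{g_i(x^i)\}_{i\in\mathcal I}$. The state is
$w=(x,z,\lambda)\in\W:=\R^n\times\R^{\tilde m}\times\R^{\tilde m}_+$. With
\[
\Delta_1(w)=F(x)+\nabla G(x)^\top\lambda,\qquad \Delta_2(w)=G(x)-Lz-L\lambda,
\]
and stepsizes $\gamma_t>0$, the algorithm is
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
x_{t+1}&=x_t-\gamma_t\Delta_1(w_t),\\
z_{t+1}&=z_t+\gamma_tL\lambda_t,\\
\lambda_{t+1}&=[\lambda_t+\gamma_t\Delta_2(w_t)]_+ ,
\end{aligned}\right.\qquad w_0\in\W .
\end{equation}
We write $\tau_t=\gamma_0+\dots+\gamma_{t-1}$, so that $\tau_t=\gamma t$ for a fixed
stepsize $\gamma$. To describe the equilibria, set
\begin{gather*}
B=\nabla G(x^*),\qquad \sigma=-g(x^*)\ge0,\qquad \bar\sigma=1_N\otimes\sigma,\\
r(z)=G(x^*)-Lz,\qquad p(\lambda)=F(x^*)+B^\top\lambda .
\end{gather*}
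Note that $\sum_ir(z)^i=-\sigma$ for every $z$.

\begin{lemma}\label{lem:eq}
Under Assumptions~\ref{ass:convex}--\ref{ass:graph}, the equilibrium set of
\eqref{eq:alg} is $\cS=\{x^*\}\times\mathcal Z\times\Lambda$, where
\begin{equation}\label{eq:sets}
\mathcal Z=\{z:r(z)\le0\},\qquad
\Lambda=\{\lambda\ge0: L\lambda=0,\ p(\lambda)=0,\ \ip{\lambda}{\bar\sigma}=0\}.
\end{equation}
The set $\Lambda$ is nonempty and bounded. Every $z\in\mathcal Z$ satisfies
$0\le-r(z)\le\bar\sigma$, and some $z^\circ\in\mathcal Z$ satisfies
$r(z^\circ)=-\bar\sigma/N$.
\end{lemma}

\begin{proof}
A state $w\in\W$ is an equilibrium if and only if $\Delta_1(w)=0$,
$\lambda=1_N\otimes\lambda_c$ for some $\lambda_c$, $G(x)-Lz\le0$, and
$\ip{\lambda}{G(x)-Lz}=0$. The last inner product equals $\ip{\lambda_c}{g(x)}$,
and the blocks of $G(x)-Lz$ sum to $g(x)$. These conditions therefore imply
\eqref{eq:kkt} at $x$, so $x=x^*$. For $x=x^*$, they reduce to \eqref{eq:sets}.

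The set $\Lambda$ is nonempty by \eqref{eq:kkt}. For
$1_N\otimes\lambda_c\in\Lambda$, convexity gives
$\ip{\lambda_c}{-g(\check x)}\le\ip{F(x^*)}{\check x-x^*}$, which bounds
$\lambda_c$. For $z\in\mathcal Z$, the blocks of $-r(z)$ are nonnegative and sum to
$\sigma$. Finally, the blocks of $G(x^*)+\bar\sigma/N$ sum to zero, so this vector
equals $Lz^\circ$ for some $z^\circ$.
\end{proof}

We measure the error by $d(w)=\dist(w,\cS)$. The slack of an inactive constraint
can be divided among the agents in any way. Thus the equilibria are in general not
isolated, even modulo the kernel of $L$ and even if the multiplier is unique.

The next example extends \cite[Example 3.6]{lpal} to other exponents. It shows that
the stepsize must depend on both the initial error and the curvature of the
constraints.

\begin{example}\label{ex:power}
Take two agents with scalar actions, $J_i=(x^i)^2+x^1x^2$ and $g_i=|x^i|^q-1$, where
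$q\ge2$. The origin belongs to $\cS$. Let $R\ge2$ and start from
$x^i_0=\lambda^i_0=R/2$, $z^i_0=0$, so that $d(w_0)\le R$. By symmetry,
$x^i_t=\xi_t$ and $\lambda^i_t=\eta_t$, where
\[
\xi_{t+1}=(1-3\gamma-q\gamma\eta_t|\xi_t|^{q-2})\xi_t,\qquad
\eta_{t+1}=[\eta_t+\gamma(|\xi_t|^q-1)]_+ .
\]
If $q\gamma(R/2)^{q-1}\ge3$, induction gives $|\xi_{t+1}|\ge2|\xi_t|$ and
$\eta_{t+1}\ge\eta_t$. Convergence therefore requires $\gamma=O(R^{1-q})$.
\end{example}

This leads to the following questions.
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item Does \eqref{eq:alg} converge exponentially, although its equilibria are not
isolated?
\item How large may the stepsize be, and how many iterations are needed?
\item Which rates hold globally, and which hold under partial-decision information?
\end{enumerate}

\section{Semi-global exponential convergence}\label{sec:semi}

We state the main theorem first and prove it in the two subsections below. The
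curvature of the constraints enters through
\[
\ell(\rho)=\sup_{0<\|x-x^*\|\le\rho}\frac{\|\nabla G(x)-B\|}{\|x-x^*\|},\qquad
K(R)=1+(1+R)\,\ell(2R).
\]
Both functions are finite and nondecreasing. We say that the constraints have
\emph{bounded curvature} if $\ell$ is bounded. This holds if the $\nabla g_i$ are
globally Lipschitz, and also if the $g_i$ are globally Lipschitz. For affine
constraints, $\ell\equiv0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex}--\ref{ass:graph} hold. There are constants
$c_1,\dots,c_4$, depending only on the game and the graph, with the following
property. Let $R>0$ and $d(w_0)\le R$, and suppose that
\begin{equation}\label{eq:step}
0<\gamma_t\le\bar\gamma(R):=\frac{c_1}{K(R)}\quad\text{for all }t,\qquad
\sum_t\gamma_t=\infty .
\end{equation}
Then the iterates of \eqref{eq:alg} converge to an equilibrium
$w_\infty=(x^*,z_\infty,\lambda_\infty)\in\cS$, and
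\begin{equation}\label{eq:rate}
\|w_t-w_\infty\|\le c_2\,d(w_0)\exp\big(-c_3\,[\tau_t-c_4\,d(w_0)]_+\big)
\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{remark}
Every compact subset of $\W$ lies in some set $\{d\le R\}$, so
Theorem~\ref{thm:main} implies \cite[Theorem 4.1]{lpal}. The stepsize bound
\cite[(4.5a)]{lpal} contains the term $1/(48K_0^2\|L\|)$, where $K_0$ is the radius
of a ball around an equilibrium that contains the initial states. That bound is
therefore $O(R^{-2})$ for every game, whereas $\bar\gamma(R)\gtrsim1/(1+R)$ under
bounded curvature. In Example~\ref{ex:power}, we have $\ell(\rho)=q\rho^{q-2}$, and
$\bar\gamma(R)$ has the best possible order $R^{1-q}$ for every $q\ge2$.
\end{remark}

\begin{remark}
The initial error delays the decay in \eqref{eq:rate} but does not change its
exponent. In \cite{tang}, by comparison, the guaranteed exponent tends to zero as
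the initial error grows. A similar two-phase behavior is known for weakly
contracting flows that are strongly contracting near an equilibrium
\cite{centorrino}; that hypothesis forces the equilibrium to be isolated. We do not
optimize $c_1,\dots,c_4$, which involve Hoffman constants. For small $R$, the
explicit stepsize bound of \cite{lpal} may be the larger one.
\end{remark}

\subsection{Technical preliminaries}

Assumptions~\ref{ass:convex}--\ref{ass:graph} are in force for the rest of this
section. Fix $R>0$, and abbreviate $\ell=\ell(2R)$, $K=K(R)$ and
$\mathcal K=\{w\in\W:d(w)\le2R\}$. We drop the argument of functions evaluated at
the current state $w$.

The reference equilibrium is always the nearest one. Given $w\in\W$, let
\[
(x^*,z^*,\lambda^*)=P_{\cS}(w),\qquad
(\tilde x,\tilde z,\tilde\lambda)=w-P_{\cS}(w),\qquad s=-r(z^*).
\]
Since $\cS$ is a product, $\|\tilde z\|=\dist(z,\mathcal Z)$ and
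$\|\tilde\lambda\|=\dist(\lambda,\Lambda)$. By Lemma~\ref{lem:eq},
\begin{equation}\label{eq:slack}
0\le s\le\bar\sigma,\qquad \textstyle\sum_is^i=\sigma,\qquad r=-s-L\tilde z,\qquad
(\lambda^*)^i_j=0\ \text{ if }\sigma_j>0 .
\end{equation}
As $\Lambda$ is bounded, it follows that on $\mathcal K$
\begin{equation}\label{eq:size}
\|\tilde x\|+\|\lambda\|+\|r\|\lesssim1+R,\qquad
\ell\,(1+\|\tilde x\|+\|\lambda\|+\|r\|)\lesssim K .
\end{equation}

The two linearization errors of $G$ are
\[
E(x)=G(x)-G(x^*)-B\tilde x,\qquad H(x)=G(x^*)-G(x)+\nabla G(x)\tilde x .
\]
By convexity, $E\ge0$ and $H\ge0$. The entries of $E$ are convex,
$\nabla E=\nabla G-B$, and $E+H=\nabla E\,\tilde x$. We further define
\begin{gather*}
\hat\lambda=[\lambda-\bar\sigma]_+,\qquad \hat p=p(\hat\lambda),\qquad
\underline\lambda_j=\min_i\lambda^i_j,\qquad
h=\sum_j\underline\lambda_j\min\{\underline\lambda_j,\sigma_j\},\\
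\phi^{ik}_j=\min\big\{[r^i_j]_+,\,[-r^k_j]_+\big\}\qquad
(i,k\in\mathcal I,\ 1\le j\le m).
\end{gather*}
Thus $\lambda-\hat\lambda=\min\{\lambda,\bar\sigma\}$, and $\phi\in\R^{N^2m}$ is a
globally Lipschitz function of $z$. The analysis uses three nonnegative quantities:
\[
\cD=\mu\|\tilde x\|^2+\ip{\lambda}{L\lambda}+h+\ip{\lambda}{H},\qquad
\cQ=\|\hat p\|^2+\|\phi\|^2+\|E\|^2,\qquad \cM=K\cD+\cQ .
\]
The decrease of $d^2$ will control $\cD$, and cross terms will control $\cQ$.
Finally, put
\begin{gather*}
y=\nabla E^\top\lambda,\qquad e_1=F(x)-F(x^*)+y+B^\top(\lambda-\hat\lambda),\\
e_2=B\tilde x-L\lambda,\qquad u=E+e_2-L\tilde z .
\end{gather*}
Since $p(\lambda^*)=0$, the update directions can be written as
\begin{equation}\label{eq:split}
\Delta_1=F(x)-F(x^*)+y+B^\top\tilde\lambda=\hat p+e_1,\qquad
\Delta_2=r+E+e_2=u-s .
\end{equation}

The first lemma compares these quantities with one another.

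\begin{lemma}\label{lem:est}
The following estimates hold on $\mathcal K$:
\begin{subequations}
\begin{gather}
\|\tilde z\|\lesssim\|[r]_+\|\lesssim\|\phi\|\lesssim\|[r]_+\|\lesssim\|\tilde z\|,
\label{eq:e0}\\
\|\tilde x\|^2+\|\delta(\lambda)\|^2+\|L\lambda\|^2+\|e_2\|^2
+\|\lambda-\hat\lambda\|^2\lesssim\cD,\label{eq:e1}\\
\|r\|\|E\|+\|y\|^2+\|e_1\|^2\lesssim K\cD,\qquad
\|\Delta_1\|^2+\|u\|^2\lesssim\cM,\label{eq:e2}\\
\|\lambda-\hat\lambda\|+\|\hat p\|+\|\phi\|+\|L\lambda\|\lesssim d,\qquad
\|E\|+\|\Delta_1\|+\|u\|\lesssim Kd,\label{eq:e3}\\
d^2\lesssim(1+R)\cM .\label{eq:e4}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{eq:e0}.} The first inequality is Hoffman's bound for
$\mathcal Z$. Since $\sum_kr^k_j=-\sigma_j\le0$, we have
$\sum_k[-r^k_j]_+\ge[r^i_j]_+$. Then \eqref{eq:subadd} gives
$\sum_k\phi^{ik}_j\ge[r^i_j]_+$, which proves the second inequality. The last two
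follow from $\phi^{ik}_j\le[r^i_j]_+\le|(L\tilde z)^i_j|$; see \eqref{eq:slack}.

\emph{Proof of \eqref{eq:e1}.} Only the last term needs an argument. It is bounded
by combining
\[
\min\{\lambda^i_j,\sigma_j\}\le\min\{\underline\lambda_j,\sigma_j\}
+(\lambda^i_j-\underline\lambda_j),\qquad
\sum_j\min\{\underline\lambda_j,\sigma_j\}^2\le h,
\]
with $\|\lambda-1_N\otimes\underline\lambda\|\le\|\delta(\lambda)\|$.

\emph{Proof of \eqref{eq:e2}.} For $\|v\|\le2R$, the definition of $\ell$ and
integration along a segment give
\begin{equation}\label{eq:curv}
\|\nabla E(x^*+v)\|\le\ell\|v\|,\qquad \|E(x^*+v)\|\le\tfrac{\ell}{2}\|v\|^2 .
\end{equation}
Hence $\|r\|\|E\|\lesssim K\|\tilde x\|^2$ by \eqref{eq:size}. For $y$, we use the
usual cocoercivity argument; cf.\ \cite[Theorem 2.1.5]{nesterov}. If $y\ne0$, then
$\ell\|\lambda\|>0$, and $v=y/(\ell\|\lambda\|)$ satisfies
$\|v\|\le\|\tilde x\|\le2R$. The function $\ip{\lambda}{E(\cdot)}$ is convex and has
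gradient $y$ at $x$. Therefore
\[
\tfrac12\ell\|\lambda\|\|v\|^2\ge\ip{\lambda}{E(x^*+v)}
\ge\ip{\lambda}{E}+\ip{y}{v-\tilde x}=\ip{y}{v}-\ip{\lambda}{H}.
\]
This says that $\|y\|^2\le2\ell\|\lambda\|\ip{\lambda}{H}$, so
$\|y\|^2\lesssim K\cD$. The bounds on $e_1$, $\Delta_1$ and $u$ now follow from
their definitions, \eqref{eq:split}, \eqref{eq:e0} and \eqref{eq:e1}.

\emph{Proof of \eqref{eq:e3}.} The vector $\min\{\lambda,\bar\sigma\}$ is supported
on entries where $\lambda^*$ vanishes, so
$\|\lambda-\hat\lambda\|\le\|\tilde\lambda\|$. Also,
$\hat p=B^\top(\hat\lambda-\lambda^*)$ and $L\lambda=L\tilde\lambda$. Together with
\eqref{eq:e0}, this gives the first estimate. By \eqref{eq:curv} and
\eqref{eq:size}, $\|E\|+\|y\|\lesssim K\|\tilde x\|$, which gives the second.

\emph{Proof of \eqref{eq:e4}.} By \eqref{eq:e0} and \eqref{eq:e1},
$\|\tilde x\|^2+\|\tilde z\|^2\lesssim\cM$. We apply Hoffman's bound to $\Lambda$
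and use $p(\lambda)=\hat p+B^\top(\lambda-\hat\lambda)$ and \eqref{eq:e1} to get
\[
\|\tilde\lambda\|^2\lesssim\|L\lambda\|^2+\|p(\lambda)\|^2
+\ip{\lambda}{\bar\sigma}^2
\lesssim\cM+\sum_{j:\,\sigma_j>0}\underline\lambda_j^2 .
\]
If $\sigma_j>0$, then $\underline\lambda_j\le\|\tilde\lambda\|\le2R$, and hence
$\underline\lambda_j\le(1+2R/\sigma_j)\min\{\underline\lambda_j,\sigma_j\}$. The
last sum is thus at most $C(1+R)h$.
\end{proof}

Our Lyapunov function is
\begin{equation}\label{eq:V}
V=d^2+\frac{U}{2\kappa K},\qquad U=U_1+U_2+U_3,
\end{equation}
where the constant $\kappa\ge1$ will be fixed in Lemma~\ref{lem:onestep}, and
\[
U_1=\ip{\tilde x}{\hat p},\qquad U_2=-\ip{\phi}{\delta(\lambda)},\qquad
U_3=-\ip{\lambda}{E}.
\]

\begin{remark}
Primal-dual cross terms like $U_1$ are a known device \cite{quli,bin,lpal}. In
\cite{lpal} they carry a weight proportional to $\gamma$, and so they yield a dual
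decrease of order $\gamma^2$. The weight in \eqref{eq:V} does not depend on
$\gamma$. This is possible because $\hat\lambda$ ignores small multipliers of
inactive constraints, whose speed is not proportional to the error. The term $U_2$
detects the error in $z$: if $r^i_j>0>r^k_j$, then $r$ pushes $\lambda^i_j$ up and
does not push $\lambda^k_j$ up, whether or not the projection is active. The term
$U_3$ absorbs the discretization error $\gamma^2\|E\|^2$. This error can be quartic
in $\tilde x$, and absorbing it in $\gamma\mu\|\tilde x\|^2$ instead would require
$\gamma=O(R^{-2})$.
\end{remark}

\subsection{Convergence analysis}

Let $w^+$ be the successor of $w$ under \eqref{eq:alg} with stepsize $\gamma$. A
superscript $+$ marks quantities evaluated at $w^+$. We begin with the one-step
behavior of the two parts of $V$.

\begin{lemma}\label{lem:onestep}
There is a constant $\kappa\ge1$ such that, for all $R>0$, $w\in\mathcal K$ and
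$\gamma\in(0,1]$,
\begin{subequations}
\begin{gather}
|U|\le\kappa Kd^2,\qquad \cQ\le\kappa K^2d^2,\label{eq:o1}\\
d(w^+)^2-d^2\le-2\gamma\cD+\kappa\gamma^2\cM,\label{eq:o2}\\
U^+-U\le-\tfrac12\gamma\cM+\kappa\gamma K\cD+\kappa\gamma^2K\cM .\label{eq:o3}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
By \eqref{eq:e3}, $|U_1|+|U_2|\lesssim d^2$ and $\cQ\lesssim K^2d^2$. By
\eqref{eq:curv} and \eqref{eq:size}, $|U_3|\lesssim Kd^2$. This proves
\eqref{eq:o1}. The other two inequalities take three steps.

\emph{Step 1: the distance.} Let $\varsigma=\min\{\lambda,s\}$. We claim that,
entrywise,
\[
|\lambda^+-\lambda^*|\le|\tilde\lambda+\gamma(u-\varsigma)| .
\]
At an entry where $s$ vanishes, so does $\varsigma$, and the claim is the
nonexpansiveness of $[\cdot]_+$. At any other entry, $\lambda^*$ vanishes by
\eqref{eq:slack}, and $0\le\lambda^+\le[\lambda+\gamma(u-\varsigma)]_+$ because
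$\varsigma\le s$. This proves the claim, and it also shows that
$\ip{\lambda^*}{\varsigma}=0$. From \eqref{eq:split}, \eqref{eq:subadd} and
\eqref{eq:slack}, we obtain
\begin{align*}
\ip{\tilde x}{\Delta_1}&\ge\mu\|\tilde x\|^2+\ip{\lambda}{E+H}
+\ip{\tilde\lambda}{B\tilde x},\\
\ip{\tilde\lambda}{u}&=\ip{\lambda-\lambda^*}{E}+\ip{\tilde\lambda}{B\tilde x}
-\ip{\lambda}{L\lambda}-\ip{\tilde z}{L\lambda},\\
\ip{\tilde\lambda}{\varsigma}&=\ip{\lambda}{\varsigma}
\ge\sum_j\underline\lambda_j\sum_i\min\{\underline\lambda_j,s^i_j\}\ge h .
\end{align*}
Since $\ip{\lambda^*}{E}\ge0$, these relations give
$-\ip{\tilde x}{\Delta_1}+\ip{\tilde z}{L\lambda}
+\ip{\tilde\lambda}{u-\varsigma}\le-\cD$. We now use
$d(w^+)\le\|w^+-P_{\cS}(w)\|$ and expand the squares:
\begin{equation}\label{eq:fejer}
d(w^+)^2\le d^2-2\gamma\cD
+\gamma^2\big(\|\Delta_1\|^2+\|L\lambda\|^2+\|u-\varsigma\|^2\big).
\end{equation}
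The derivation of \eqref{eq:fejer} is valid for all $w\in\W$ and $\gamma>0$. On
$\mathcal K$, the bracket is at most $C\cM$, by \eqref{eq:e1}, \eqref{eq:e2} and
$0\le\varsigma\le\lambda-\hat\lambda$. This proves \eqref{eq:o2}.

\emph{Step 2: the dual increments.} As $\bar\sigma\ge0$, we have
$\hat\lambda^+=[\lambda-\bar\sigma-\gamma s+\gamma u]_+$. Compare
$[\lambda-\bar\sigma-\gamma s]_+$ with $\hat\lambda$. They agree at entries with
$\lambda^i_j\le\sigma_j$. At the other entries, they differ by at most
$\gamma s^i_j\le\gamma\sigma_j=\gamma(\lambda-\hat\lambda)^i_j$. Hence
\begin{equation}\label{eq:inc1}
\|\hat\lambda^+-\hat\lambda\|\le\gamma\big(\|u\|+\|\lambda-\hat\lambda\|\big)
\lesssim\gamma\sqrt{\cM}.
\end{equation}
Comparing $\lambda^+$ with $[\lambda-\gamma s]_+$ gives
$\|\lambda^+-\lambda\|\le\gamma\|u\|+\|\min\{\lambda,\gamma s\}\|$. The last norm is
bounded by both $\|\lambda-\hat\lambda\|$ and $\gamma\|\bar\sigma\|$. Hence
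\begin{equation}\label{eq:inc2}
\|\lambda^+-\lambda\|\lesssim\sqrt{\cM},\qquad
\|\lambda^+-\lambda\|\lesssim\gamma(1+\sqrt{\cM}).
\end{equation}

\emph{Step 3: the cross terms.} Put $\Gamma=\sqrt{K\cD\cM}$. Then $K\cD\le\Gamma$
and $\sqrt{\cD\cM}\le\Gamma$. By \eqref{eq:split}, \eqref{eq:e1}, \eqref{eq:e2} and
\eqref{eq:inc1},
\begin{equation}\label{eq:U1}
\begin{aligned}
U_1^+-U_1&=-\gamma\ip{\hat p+e_1}{\hat p}
+\ip{B(\tilde x-\gamma\Delta_1)}{\hat\lambda^+-\hat\lambda}\\
&\le-\gamma\|\hat p\|^2+C\gamma\Gamma+C\gamma^2\cM .
\end{aligned}
\end{equation}

Next,
$U_2^+-U_2=-\ip{\phi}{\delta(\lambda^+-\lambda)}-\ip{\phi^+-\phi}{\delta(\lambda^+)}$.
Suppose that $\phi^{ik}_j>0$. Then $r^i_j\ge\phi^{ik}_j$ and $r^k_j<0$. So
\eqref{eq:proj}, \eqref{eq:split} and $E\ge0$ imply
\[
(\lambda^+-\lambda)^i_j\ge\gamma(\phi^{ik}_j-\|e_2\|),\qquad
(\lambda^+-\lambda)^k_j\le\gamma(\|E\|+\|e_2\|).
\]
Subtracting, multiplying by $\phi^{ik}_j$ and summing, we find
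\[
-\ip{\phi}{\delta(\lambda^+-\lambda)}
\le-\gamma\|\phi\|^2+C\gamma\|\phi\|(\|E\|+\|e_2\|).
\]
Here $\|\phi\|\|E\|\lesssim\|r\|\|E\|\lesssim K\cD$ and
$\|\phi\|\|e_2\|\lesssim\sqrt{\cD\cM}$. Moreover,
$\|\phi^+-\phi\|\lesssim\|z^+-z\|\lesssim\gamma\sqrt{\cD}$, while
$\|\delta(\lambda^+)\|\lesssim\sqrt{\cM}$ by \eqref{eq:e1} and \eqref{eq:inc2}.
Consequently,
\begin{equation}\label{eq:U2}
U_2^+-U_2\le-\gamma\|\phi\|^2+C\gamma\Gamma .
\end{equation}

For $U_3$, we use $\lambda^+-\lambda\ge\gamma\Delta_2$, $E\ge0$, $\lambda^+\ge0$ and
the convexity of $E$:
\[
U_3^+-U_3=-\ip{\lambda^+-\lambda}{E}-\ip{\lambda^+}{E^+-E}
\le-\gamma\ip{r+E+e_2}{E}+\gamma\ip{\nabla E^\top\lambda^+}{\Delta_1}.
\]
By \eqref{eq:size} and \eqref{eq:e1}, we have both $\ell\|\tilde x\|\lesssim K$ and
$\ell\|\tilde x\|\lesssim K\sqrt{\cM}$. With \eqref{eq:curv} and \eqref{eq:inc2},
this gives
\[
\|\nabla E^\top\lambda^+\|\le\|y\|+\ell\|\tilde x\|\|\lambda^+-\lambda\|
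\lesssim\sqrt{K\cD}+\gamma K\sqrt{\cM}.
\]
Also, $(\|r\|+\|e_2\|)\|E\|\lesssim\Gamma$ and $\|\Delta_1\|\lesssim\sqrt{\cM}$.
Therefore
\begin{equation}\label{eq:U3}
U_3^+-U_3\le-\gamma\|E\|^2+C\gamma\Gamma+C\gamma^2K\cM .
\end{equation}

The sum of \eqref{eq:U1}--\eqref{eq:U3} is
$U^+-U\le-\gamma\cQ+C\gamma\Gamma+C\gamma^2K\cM$. Since $\cQ=\cM-K\cD$ and
$C\Gamma\le\frac12\cM+\frac12C^2K\cD$, inequality \eqref{eq:o3} follows.
\end{proof}

We fix $\kappa$ as in Lemma~\ref{lem:onestep} and set $c_1=1/(16\kappa^2)$. The next
lemma gives exponential decay, with an exponent that still depends on $R$.

\begin{lemma}\label{lem:decay}
There is a constant $a_0$ with the following property. If $d(w_0)\le R$ and
\eqref{eq:step} holds, then, with $a(R)=a_0/((1+R)K(R))$,
\[
d(w_t)\le\sqrt3\,R\,e^{-a(R)\tau_t}\quad\text{for all }t,\qquad
\sum_t\gamma_t\cD(w_t)\le\tfrac32R^2 .
\]
\end{lemma}

\begin{proof}
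Let $w\in\mathcal K$ and $\gamma K\le1/(16\kappa^2)$. By \eqref{eq:o1},
$\frac12d^2\le V\le\frac32d^2$. Since $(\kappa+\frac12)\gamma\le1/(8\kappa K)$,
inequalities \eqref{eq:o2} and \eqref{eq:o3} give
\begin{equation}\label{eq:descent}
V^+-V\le-\tfrac32\gamma\cD-\frac{\gamma\cM}{4\kappa K}+(\kappa+\tfrac12)\gamma^2\cM
\le-\gamma\cD-\frac{\gamma\cM}{8\kappa K}.
\end{equation}
From \eqref{eq:o1} and \eqref{eq:o2}, we also get
\[
d(w^+)^2\le d^2-(2-\kappa\gamma K)\gamma\cD+\kappa^2\gamma^2K^2d^2\le\tfrac43d^2 .
\]
Suppose that $d^2\le3R^2$ at $w_0,\dots,w_t$. Then $d(w_{t+1})^2\le4R^2$, so
$w_{t+1}\in\mathcal K$. By \eqref{eq:descent},
$d(w_{t+1})^2\le2V(w_{t+1})\le2V(w_0)\le3R^2$. By induction, the whole trajectory
stays in $\mathcal K$.

Summing \eqref{eq:descent} proves the second claim. By \eqref{eq:e4} and
$V\le\frac32d^2$, there is a constant $a_0$ such that $\cM/(8\kappa K)\ge2a(R)V$ on
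$\mathcal K$. Then \eqref{eq:descent} gives
$V(w_{t+1})\le e^{-2a(R)\gamma_t}V(w_t)$, which proves the first claim.
\end{proof}

To remove the dependence of the exponent on $R$, we show that a large error is
halved within time $O(R)$. The proof combines averaging with a Slater point, in
the spirit of \cite{no}.

\begin{lemma}\label{lem:halve}
There are constants $R_0\ge1$ and $b_0$ with the following property. If $R\ge R_0$,
$d(w_0)\le R$ and \eqref{eq:step} holds, then $d(w_t)\le R/2$ for some $t$ with
$\tau_t\le b_0R$.
\end{lemma}

\begin{proof}
Let $R\ge1$ and $T\ge1$, and let $\bar t$ be the first index with
$\tau_{\bar t}\ge T$. For a function $f$ of the state, write
$\avg f=\tau_{\bar t}^{-1}\sum_{t<\bar t}\gamma_tf(w_t)$. By Lemma~\ref{lem:decay},
the trajectory stays in $\mathcal K$ and $\avg\cD\lesssim R^2/T$. Jensen's
inequality gives $\avg\sqrt{\cD}\lesssim R/\sqrt T$. We estimate the three
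components of the error in turn.

First, $\|\tilde x\|\lesssim1+\cD$, so $\avg\|\tilde x\|\lesssim1+R^2/T$.

Second, choose a constant $\epsilon_0$ with $g(\check x)\le-\epsilon_01_m$, and let
$v=\check x-x^*$. By convexity,
\[
\nabla G(x)v=\nabla G(x)(\check x-x)+\nabla G(x)\tilde x\le G(\check x)-G(x^*)+H .
\]
Recall that $\|\lambda-1_N\otimes\underline\lambda\|\lesssim\sqrt{\cD}$. Also,
$\ip{\underline\lambda}{\sigma}\le\|\sigma\|^2+h$ and $\|F(x)\|\lesssim1+\cD$. Hence
\[
\ip{v}{\Delta_1}\le\ip{v}{F(x)}+\ip{\underline\lambda}{g(\check x)+\sigma}
+C\sqrt{\cD}+\ip{\lambda}{H}
\le-\epsilon_0\|\underline\lambda\|+C(1+\cD).
\]
The left side telescopes:
$\avg\ip{v}{\Delta_1}=\ip{v}{x_0-x_{\bar t}}/\tau_{\bar t}\ge-CR/T$. Thus
$\avg\|\underline\lambda\|\lesssim1+R^2/T$. Since $\Lambda$ is bounded,
$\|\tilde\lambda\|\lesssim1+\|\underline\lambda\|+\cD$, and so
$\avg\|\tilde\lambda\|\lesssim1+R^2/T$.

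Third, let $\psi=[r]_+$. By \eqref{eq:proj}, \eqref{eq:split}, \eqref{eq:size},
\eqref{eq:e1} and $\ip{E}{\psi}\ge0$, every step of the trajectory satisfies
\[
\ip{\lambda^+}{\psi^+}-\ip{\lambda}{\psi}
\ge\gamma\ip{r+E+e_2}{\psi}-\|\lambda^+\|\|\psi^+-\psi\|
\ge\gamma\|\psi\|^2-C\gamma R\sqrt{\cD}.
\]
As $0\le\ip{\lambda}{\psi}\lesssim R^2$ on $\mathcal K$, summation gives
$\avg\|\psi\|^2\lesssim R^2/T+R^2/\sqrt T$. By \eqref{eq:e0} and Jensen's
inequality, $\avg\|\tilde z\|\lesssim RT^{-1/4}$.

Altogether, $\avg d\le C_0(1+R^2/T+RT^{-1/4})$ for a constant $C_0\ge1$. Choose
$R_0=6C_0$, $b_0=(6C_0)^4$ and $T=b_0R$. For $R\ge R_0$, each of the three terms is
at most $R/6$. Hence $d(w_t)\le R/2$ for some $t<\bar t$, and such a $t$ has
$\tau_t<T$.
\end{proof}

It remains to join the two phases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d_0=d(w_0)$. We may assume $d_0>0$, since otherwise the trajectory is constant.
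As $\bar\gamma$ is nonincreasing, \eqref{eq:step} also holds for every smaller
radius and every tail of the stepsize sequence.

Put $R_1=\min\{d_0,R_0\}$, $c_3=a(R_0)$ and $c_4=2b_0$. If $d_0\le R_0$, let
$t_1=0$. Otherwise, apply Lemma~\ref{lem:halve} successively with the radii
$d_0,d_0/2,d_0/4,\dots$, as long as they exceed $R_0$. In both cases, we obtain
$t_1$ with $d(w_{t_1})\le R_1$ and $\tau_{t_1}\le c_4d_0$. Lemma~\ref{lem:decay},
started at $t_1$ with radius $R_1$, gives
\begin{equation}\label{eq:tail}
d(w_t)\le\sqrt3\,R_1e^{-c_3(\tau_t-\tau_{t_1})}\qquad(t\ge t_1).
\end{equation}

Let $t\ge t_1$. The number $K(R_1)$ is at most the constant $K(R_0)$. So
\eqref{eq:e3} and \eqref{eq:inc1} imply
\[
\|x_t-x^*\|+\|\lambda_t-\hat\lambda_t\|\lesssim d(w_t),\qquad
\|z_{t+1}-z_t\|+\|\hat\lambda_{t+1}-\hat\lambda_t\|\lesssim\gamma_td(w_t).
\]
Because the stepsizes are at most $1$, comparison with an integral gives
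$\sum_{t'\ge t}\gamma_{t'}e^{-c_3\tau_{t'}}\le c_3^{-1}e^{c_3}e^{-c_3\tau_t}$. By
\eqref{eq:tail}, the sequence $(z_t,\hat\lambda_t)$ therefore has a limit
$(z_\infty,\lambda_\infty)$, and $w_\infty=(x^*,z_\infty,\lambda_\infty)$ satisfies
\[
\|w_t-w_\infty\|\lesssim R_1e^{-c_3(\tau_t-\tau_{t_1})}
\le d_0\,e^{-c_3[\tau_t-c_4d_0]_+}\qquad(t\ge t_1).
\]
Since $\tau_t\to\infty$ and $\cS$ is closed, $w_t\to w_\infty\in\cS$.

Finally, let $t<t_1$. Then $d_0>R_0\ge1$ and $\tau_t\le c_4d_0$, so it suffices to
prove $\|w_t-w_\infty\|\lesssim d_0$. By Lemma~\ref{lem:decay} with radius $d_0$ and
by \eqref{eq:size}, the quantities $\|\tilde x\|$, $\|\lambda\|$ and $\|r\|$ are at
most $Cd_0$ at $w_t$ and at $w_\infty$. All increments of $z$ lie in the range of
$L$. Hence $\|z_t-z_\infty\|\lesssim\|r(z_t)-r(z_\infty)\|\lesssim d_0$, and
\eqref{eq:rate} holds for a suitable constant $c_2$.
\end{proof}

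\section{Sharpness of the estimates}\label{sec:sharp}

Theorem~\ref{thm:main} involves three scales: an exponent of order $\gamma$, a
transient of order $R/\gamma$ and, under bounded curvature, a stepsize of order
$1/R$. We now show that none of these orders can be improved for \eqref{eq:alg}.

\subsection{Main result}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{ass:convex}--\ref{ass:graph} hold, and run \eqref{eq:alg} with
a fixed stepsize $\gamma\in(0,1]$. There is a constant $\bar C\ge1$ for which the
following statements are true.
\begin{enumerate}[label=\roman*)]
\item There is $w_0$ with $0<d(w_0)\le1$ such that
$d(w_t)\ge e^{-\bar C\gamma t}d(w_0)$ for all $t$ and all $\gamma\le1/\bar C$.
\item Suppose that one entry of $g$ is bounded below. For every $R\ge\bar C$, there
is $w_0$ with $d(w_0)\le R$ such that $d(w_t)\ge R/\bar C$ whenever
$\gamma t\le R/\bar C$.
\item Suppose that the constraints have bounded curvature and that one entry of one
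$g_i$ is strongly convex. For every $\gamma$, there is $w_0$ with
$d(w_0)\le\bar C/\gamma$ such that $\|x_t-x^*\|\ge2^t$ for all $t$.
\end{enumerate}
\end{theorem}

Let $T^\star(R,\varepsilon)$ be the least $t$ for which some fixed
$\gamma\in(0,1]$ ensures $d(w_t)\le\varepsilon$ for all $w_0$ with $d(w_0)\le R$.

\begin{corollary}\label{cor:complexity}
Fix a game and a graph that satisfy the hypotheses of both ii) and iii). Then, for
all sufficiently large $R$ and sufficiently small $\varepsilon$,
\[
T^\star(R,\varepsilon)=\Theta\big(R\,(R+\log(1/\varepsilon))\big).
\]
\end{corollary}

\begin{remark}
Both hypotheses hold if the constraints have bounded curvature and include a shared
budget $\sum_i\|x^i\|^2\le P$. For such games and small $\gamma$,
Theorems~\ref{thm:main} and~\ref{thm:lower} show that the distance from $\cS$ to the
set of nonconvergent initial states is $\Theta(1/\gamma)$. Part iii) extends the
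instability seen in \cite[Example 3.6]{lpal} from one example to a class of games.
Part ii) rules out global exponential stability; an obstruction of this kind for
augmented dynamics appears in \cite{tang}.
\end{remark}

\subsection{Lower bound analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each statement remains true when $\bar C$ is increased, so we treat them
separately. Fix $w^\circ=(x^*,z^\circ,\lambda^\circ)\in\cS$, with $z^\circ$ as in
Lemma~\ref{lem:eq}.

i) Obtain $w_0$ from $w^\circ$ by moving $x$ a distance $\epsilon\in(0,1]$, so that
$d(w_0)=\epsilon$. For $\gamma\le\bar\gamma(1)$, estimate \eqref{eq:rate} gives
$\|w_t-w^\circ\|\le(2c_2+1)\epsilon$. Since $\Delta_2(w^\circ)=-\bar\sigma/N$, we
can fix $\epsilon$, independently of $\gamma$, so that $\Delta_2(w_t)^i_j<0$ for all
$t$ and $i$ whenever $\sigma_j>0$. The corresponding entries of $\lambda_t$ start at
zero and stay there. Thus $\lambda_t=\hat\lambda_t$ for all $t$.

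By \eqref{eq:e3} and \eqref{eq:inc1} with $R=1$, we get
$\|w_{t+1}-w_t\|\le C\gamma d(w_t)$. As $d$ is $1$-Lipschitz,
$d(w_{t+1})\ge(1-C\gamma)d(w_t)\ge e^{-2C\gamma}d(w_t)$ when $C\gamma\le1/2$.

ii) Let entry $j$ of $g$ be bounded below. Obtain $w_0$ from $w^\circ$ by adding $R$
to $\lambda^1_j$, and let $\Sigma_t=\sum_i(\lambda_t)^i_j$. The blocks of $\Delta_2$
sum to $g(x)$, so \eqref{eq:proj} gives $\Sigma_t\ge R-C\gamma t$. Since $\Lambda$
is bounded, $\Sigma_t\le\sqrt N\,d(w_t)+C$. Hence
$\sqrt N\,d(w_t)\ge R-C-C\gamma t$, which proves ii) for large $\bar C$.

iii) Let entry $j$ of $g_i$ be $\nu$-strongly convex, with $\nu\le1$. Define
\[
\alpha=\gamma\min\{\|\tilde x^i\|,\lambda^i_j\},\qquad
\beta=1+\gamma(\|\tilde x\|+\|z\|+\|\lambda\|).
\]
Bounded curvature and $\gamma\le1$ imply
$\|\Delta_1\|+\|L\lambda\|+\|\Delta_2\|\lesssim(\beta/\gamma)^2$. Hence
$\beta^+\lesssim\beta^2$. The $i$th block of $y$ is
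$y^i=(\nabla g_i(x^i)-\nabla g_i(x^{*,i}))^\top\lambda^i$. Convexity of all entries
of $g_i$ and strong convexity of entry $j$ give
\[
\ip{y^i}{\tilde x^i}\ge\nu\lambda^i_j\|\tilde x^i\|^2,\qquad
E^i_j\ge\tfrac{\nu}{2}\|\tilde x^i\|^2 .
\]
The vectors $\tilde x$, $\Delta_1-y$, $r$ and $e_2$ all have norm at most
$C\beta/\gamma$. Therefore
\[
\gamma\|(\tilde x^+)^i\|\ge\gamma^2\|y^i\|-C\beta\ge\nu\alpha^2-C\beta,\qquad
\gamma(\lambda^+)^i_j\ge\gamma^2E^i_j-C\beta\ge\tfrac{\nu}{2}\alpha^2-C\beta .
\]
So there is a constant $C_1$ such that
\[
\alpha^+\ge\tfrac{\nu}{2}\alpha^2-C_1\beta,\qquad \beta^+\le C_1\beta^2 .
\]

Put $\omega=(\nu/4)^{3/2}/C_1$, and suppose that
\begin{equation}\label{eq:cone}
\alpha\ge8/\nu,\qquad \beta\le\omega\alpha^{3/2}.
\end{equation}
Then $C_1\beta\le(\nu\alpha/4)^{3/2}\le\nu\alpha^2/4$. It follows that
$\alpha^+\ge\nu\alpha^2/4\ge2\alpha$ and
$\beta^+\le\omega(\nu\alpha^2/4)^{3/2}\le\omega(\alpha^+)^{3/2}$. Thus
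\eqref{eq:cone} is preserved, and $\alpha$ at least doubles at each step.

Choose a constant $\alpha_0\ge8/\nu$ with $1+2\alpha_0\le\omega\alpha_0^{3/2}$.
Start from $\|\tilde x^i\|=\lambda^i_j=\alpha_0/\gamma$, with $z$, the other blocks
of $\tilde x$ and the other entries of $\lambda$ equal to zero. Then
\eqref{eq:cone} holds, $d(w_0)\le\|w_0-w^\circ\|\lesssim1/\gamma$, and
$\|x_t-x^*\|\ge2^t\alpha_0/\gamma\ge2^t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
For the upper bound, take $\gamma=\bar\gamma(R)\gtrsim1/R$. By \eqref{eq:rate}, it
suffices that $\gamma t\ge c_4R+c_3^{-1}\log(c_2R/\varepsilon)$.

For the lower bound, let $R\ge\bar C^2$ and $\varepsilon<1$, and suppose that
$\gamma$ and $t$ ensure accuracy $\varepsilon$. Part iii) forces
$\gamma<\bar C/R\le1/\bar C$. Part ii) gives $\gamma t>R/\bar C$. For small
$\varepsilon$, part i) gives $\gamma t\gtrsim\log(1/\varepsilon)$. Together, these
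yield $t\gtrsim R(R+\log(1/\varepsilon))$.
\end{proof}

\section{Global convergence}\label{sec:global}

By Theorem~\ref{thm:lower}, no fixed stepsize works for all initial states in
general. Global convergence of the actions is nevertheless known for affine
constraints \cite[Theorem 6.2]{lpal}, for Lipschitz constraints with diminishing
stepsizes \cite[Theorem 5.5]{lpal}, and in continuous time \cite{bg}. We supply a
rate in all three cases. With $f=(-\Delta_1,L\lambda,\Delta_2)$, the continuous-time
counterpart of \eqref{eq:alg} is
\begin{equation}\label{eq:flow}
\dot w(\tau)\in f(w(\tau))-\mathcal N_{\W}(w(\tau))\quad
\text{for a.e.\ }\tau\ge0,\qquad w(0)=w_0 .
\end{equation}

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{ass:convex}--\ref{ass:graph} hold, and let $w_0\in\W$ be
arbitrary. In each of the following cases, the trajectory converges to some
$w_\infty\in\cS$.
\begin{enumerate}[label=\roman*)]
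\item If all $g_i$ are affine and $\gamma_t\equiv\gamma\le c_1$, then
\eqref{eq:rate} holds.
\item If all $g_i$ are globally Lipschitz, $\sum_t\gamma_t=\infty$ and
$\sum_t\gamma_t^2<\infty$, then $\sup_te^{c_3\tau_t}\|w_t-w_\infty\|<\infty$.
\item The inclusion \eqref{eq:flow} has a unique locally Lipschitz solution, and
\[
\|w(\tau)-w_\infty\|\le c_2\,d(w_0)\exp\big(-c_3[\tau-c_4d(w_0)]_+\big)
\qquad\text{for all }\tau\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
i) Here $K\equiv1$, so \eqref{eq:step} holds for every $R$.

ii) The Jacobians $\nabla G$ and $\nabla E$ are bounded, and so is $\Lambda$. Hence
$\|E\|\lesssim d$ and $\|y\|\lesssim1+d$ on $\W$. The bracket in \eqref{eq:fejer} is
then at most $C(1+d^2)$, so
\[
1+d(w_{t+1})^2\le(1+C\gamma_t^2)\big(1+d(w_t)^2\big).
\]
Since $\sum_t\gamma_t^2<\infty$, there is $R>0$ with $d(w_t)\le R$ for all $t$. As
$\gamma_t\to0$, condition \eqref{eq:step} holds from some index on. We apply
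Theorem~\ref{thm:main} from that index.

iii) With a fixed stepsize, \eqref{eq:alg} reads
$w_{t+1}=P_{\W}(w_t+\gamma f(w_t))$. For small $\gamma$, estimate \eqref{eq:rate}
places the iterates and their limit $w^\gamma_\infty$ within distance $2c_2d(w_0)$
of $w_0$. The piecewise linear curves that take the value $w_t$ at time $\gamma t$
are therefore uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli
theorem, along some sequence $\gamma\to0$ they converge locally uniformly to a
Lipschitz curve $w(\cdot)$ in $\W$, and $w^\gamma_\infty\to w_\infty\in\cS$. The
constants in \eqref{eq:rate} do not depend on $\gamma$, so the estimate passes to
the limit.

For $v\in\W$, nonexpansiveness gives
$\|w_{t+1}-v\|^2\le\|w_t-v\|^2+2\gamma\ip{f(w_t)}{w_t-v}+\gamma^2\|f(w_t)\|^2$.
Summing and letting $\gamma\to0$, we obtain, for $\tau<\tau'$,
\[
\|w(\tau')-v\|^2-\|w(\tau)-v\|^2
\le2\int_\tau^{\tau'}\ip{f(w(\zeta))}{w(\zeta)-v}\,{\rm d}\zeta .
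\]
At every point of differentiability, this implies $\ip{f(w)-\dot w}{v-w}\le0$ for
all $v\in\W$, which is \eqref{eq:flow}. Uniqueness follows from Gronwall's
inequality, since $f$ is locally Lipschitz and $\mathcal N_{\W}$ is monotone.
\end{proof}

\section{Partial-decision information setting}\label{sec:partial}

Suppose now that the joint action is not observed. Agent $i$ keeps a vector
$\mathbf x^i\in\R^n$, whose $i$th block is its own action and whose other blocks
estimate the other actions. Let
$\mathbf x={\rm col}\{\mathbf x^i\}_{i\in\mathcal I}$, and let $\mathcal R$ be the
selection matrix that extracts the true actions. Thus $\mathcal R\mathbf x=x$,
$\mathcal R\mathcal R^\top=I_n$ and $\mathcal R(1_N\otimes x)=x$. For a consensus
gain $c>0$, define
\begin{gather*}
\mathbf F(\mathbf x)={\rm col}\{\nabla_{x^i}J_i(\mathbf x^i)\}_{i\in\mathcal I},
\qquad G_a(\mathbf x)=G(\mathcal R\mathbf x),\\
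\mathbf F_a(\mathbf x)=\mathcal R^\top\mathbf F(\mathbf x)
+c(L_G\otimes I_n)\mathbf x .
\end{gather*}
The fully distributed algorithm of \cite[Section 7]{lpal} is
\begin{equation}\label{eq:partial}
\left\{
\begin{aligned}
\mathbf x_{t+1}&=\mathbf x_t-\gamma_t\mathbf F_a(\mathbf x_t)
-\gamma_t\nabla G_a(\mathbf x_t)^\top\lambda_t,\\
z_{t+1}&=z_t+\gamma_tL\lambda_t,\\
\lambda_{t+1}&=[\lambda_t+\gamma_t(G_a(\mathbf x_t)-Lz_t-L\lambda_t)]_+ .
\end{aligned}\right.
\end{equation}
We use the following result of \cite{pavel,bg}, in the form collected in
\cite[Lemma 7.3]{lpal}.

\begin{lemma}\label{lem:restricted}
Let Assumptions~\ref{ass:convex}--\ref{ass:graph} hold, and let $\varrho_2$ be the
smallest positive eigenvalue of $L_G$. Then $\mathbf F$ has a Lipschitz constant
$\hat\theta\in[\mu,\theta]$, so $\mathbf F_a$ is Lipschitz. If
\[
c>c_{\min}:=\frac{(\theta+\hat\theta)^2+4\mu\hat\theta}{4\mu\varrho_2},
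\]
then there is $\bar\mu>0$ such that
$\ip{\mathbf F_a(\mathbf x)-\mathbf F_a(\mathbf x')}{\mathbf x-\mathbf x'}
\ge\bar\mu\|\mathbf x-\mathbf x'\|^2$ for all $\mathbf x\in\R^{Nn}$ and all
$\mathbf x'=1_N\otimes x'$ with $x'\in\R^n$.
\end{lemma}

\begin{theorem}\label{thm:partial}
Let Assumptions~\ref{ass:convex}--\ref{ass:graph} hold, and let $c>c_{\min}$. Then
Theorems~\ref{thm:main} and~\ref{thm:global} hold for \eqref{eq:partial} and its
continuous-time counterpart, with $w=(\mathbf x,z,\lambda)$ and
$\cS=\{1_N\otimes x^*\}\times\mathcal Z\times\Lambda$. The function $K$ is
unchanged, and the constants also depend on $c$.
\end{theorem}

\begin{proof}
Sections~\ref{sec:semi} and~\ref{sec:global} do not use the separability of $G$.
Besides the properties of $L$ and the hypotheses of the individual cases of
Theorem~\ref{thm:global}, they use only the following facts.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
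\item $F$ is Lipschitz, and $\ip{F(x)-F(x^*)}{\tilde x}\ge\mu\|\tilde x\|^2$ for
all $x$.
\item The entries of $G$ are convex, $\nabla G$ is locally Lipschitz, and
$\|\nabla G(x)-B\|\le\ell(\rho)\|\tilde x\|$ for $\|\tilde x\|\le\rho$.
\item The blocks of $G(x^*)$ sum to $-\sigma$, and those of $G(\check x)$ sum to a
negative vector.
\item The sets \eqref{eq:sets} have the properties listed in Lemma~\ref{lem:eq}, and
the points of $\cS$ are equilibria.
\end{enumerate}
Replace $(F,G,x^*,\check x,\mu)$ by
$(\mathbf F_a,G_a,\mathbf x^*,1_N\otimes\check x,\bar\mu)$, where
$\mathbf x^*=1_N\otimes x^*$. Then (a) follows from Lemma~\ref{lem:restricted}.
Fact (b) follows from $\nabla G_a(\mathbf x)=\nabla G(\mathcal R\mathbf x)\mathcal R$
and $\|\mathcal R\|=1$, and (c) follows from $G_a(1_N\otimes x)=G(x)$. The map $r$
is unchanged, while $p(\lambda)$ becomes
$\mathbf F_a(\mathbf x^*)+\nabla G_a(\mathbf x^*)^\top\lambda
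=\mathcal R^\top p(\lambda)$. Since $\mathcal R^\top$ is injective, $\mathcal Z$ and
$\Lambda$ are unchanged, which gives (d). Finally, $G_a$ is affine or globally
Lipschitz whenever $G$ is. Both proofs therefore apply without change.
\end{proof}

\begin{remark}
For affine constraints, Theorem~\ref{thm:partial} gives linear convergence from
every initial state. Unlike \cite{mengli}, it does not require the local constraint
matrices to have full row rank. That condition fails as soon as some agent has
fewer than $m$ decision variables or does not enter one of the constraints.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved that the explicit distributed primal-dual algorithm converges
semi-globally at an exponential rate in strongly monotone games, with Slater's
condition as the only constraint qualification. Lower bounds showed that the
stepsize, the transient and the exponent have the optimal order for this
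algorithm. The same estimate gave rates for affine constraints, diminishing
stepsizes, continuous time and partial-decision information. Our sharpness results
concern the dependence on $R$, $\gamma$ and $\varepsilon$ for a fixed game. The
optimal dependence on the condition number of the game and on the graph remains
open.

\end{document}
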